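\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Strongly adequate functions on normed spaces: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} Volle and Z\u{a}linescu proved that a lower semicontinuous
strongly adequate function on a Banach space is essentially firmly
subdifferentiable, and that the two properties are equivalent when the space is
reflexive. We give a short proof whose main step separates an epigraph from a
half-cylinder. It uses neither differentiability of the conjugate nor a
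variational principle, and it characterizes the lower semicontinuous strongly
adequate functions on every normed space.

\bigskip

\textbf{Keywords} Strongly adequate function, firm subdifferentiability,
strong minimum, convex hull, separation.

\section{Introduction}

Strongly adequate functions were introduced by Volle and Z\u{a}linescu
\cite{VZ}, following the work of Volle and Hiriart-Urruty \cite{VH} on adequate
functions. Their definition asks that certain linear perturbations be well
posed (Definition \ref{def1}) and makes no mention of convexity. The main result
of \cite{VZ}, its Theorem 1, states that a lower semicontinuous (lsc) strongly
adequate function on a Banach space is nevertheless convex, and even essentially
firmly subdifferentiable (Definition \ref{def2}), with a converse in reflexive
spaces. This note derives both assertions from three elementary lemmas. The
argument needs no completeness, and it identifies the condition that replaces
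reflexivity in a general normed space (Theorem \ref{t1}).

The proof in \cite{VZ} passes through the Fr\'{e}chet differentiability of the
conjugate $J^{\ast}$ and imports three results. The first translates strong
minima into differentiability (\cite[Cor.\ 6]{AR}, \cite[Prop.\ 4]{L}). The
second, Str\"{o}mberg's \cite[Th.\ 3]{St}, deduces the convexity of $J$ from that
differentiability. The third translates differentiability back into a growth
estimate (\cite[Cor.\ 3.4.4]{Z}). The difficulty lies in the second result, for
whose relatives see \cite{So}, \cite[Section 3.9]{Z}, \cite[Section 4.5]{BV},
\cite{VHZ} and \cite{RS}. The usual way to such a statement is to show that
$J=J^{\ast\ast}$ wherever $J^{\ast\ast}$ is subdifferentiable, and then to reach
the other points by the Br{\o}ndsted--Rockafellar theorem \cite[Th.\ 2]{BR}; see
for instance the remark after \cite[Th.\ 1]{RS}.

None of these results is used below. The point is that we do not have to look
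for exact subgradients, because the hypothesis already makes minimizing
sequences converge. We take any sequence that minimizes the convex hull of $J$
over a small ball. By one separation, the same sequence minimizes a linear
perturbation of the hull over the whole space (Lemmas \ref{lem1} and
\ref{lem2}). The growth estimate that the theorem requires anyway (Lemma
\ref{lem3}) passes to the hull and makes this sequence converge. At its limit,
$J$ is at most the value of the hull at the centre of the ball. Shrinking the
ball proves that $J$ is convex.

The separate ingredients are classical, and our contribution is this way of
combining them. The separation in Lemma \ref{lem2} is the familiar one behind
the optimality condition for constrained convex minimization, applied without
assuming that a minimizer exists. Estimates like that of Lemma \ref{lem3} go
back to Asplund \cite{A} and to \cite{AR}; we prove it directly, starting from a
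form of the Moreau--Rockafellar coercivity criterion. Section 4, which is not
needed for Theorem \ref{t1}, recovers from it the convexity of functions with a
Fr\'{e}chet differentiable conjugate.

\section{Notation and preliminaries}

Throughout, $X$ is a real normed space, regarded as a subspace of its bidual
$X^{\ast\ast}$, and $\Vert\cdot\Vert_{\ast}$ is the norm of the dual $X^{\ast}$.
As in \cite{VZ}, $F(X)$ consists of the functions
$J:X\rightarrow\mathbb{R}\cup\{+\infty\}$ whose domain
$\dom J:=\{x\mid J(x)<\infty\}$ is nonempty. For such a $J$ we write
\begin{align*}
J^{\ast}(x^{\ast})&:=-\inf\nolimits_{X}(J-x^{\ast}),\\
MJ(x^{\ast})&:=\{x\in X\mid J(x)-\langle x,x^{\ast}\rangle=-J^{\ast}(x^{\ast})\},\\
\partial J(x)&:=\{x^{\ast}\in X^{\ast}\mid x\in MJ(x^{\ast})\}.
\end{align*}
Thus $MJ(x^{\ast})$ is the set of minimizers of $J-x^{\ast}$. Subgradients of
$J^{\ast}$ are taken in the bidual: $x^{\ast\ast}\in\partial J^{\ast}(x^{\ast})$
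means that $J^{\ast}(x^{\ast})$ is finite and
\[
J^{\ast}(u^{\ast})\geq J^{\ast}(x^{\ast})+\langle u^{\ast}-x^{\ast},x^{\ast\ast}\rangle
\quad\forall u^{\ast}\in X^{\ast}.
\]
The domain of a set-valued map is the set where its values are nonempty. A
function has a \emph{strong minimum} at $x$ if $x$ minimizes it and all its
minimizing sequences converge to $x$ in norm. It then has no other minimizer.

If $\dom J^{\ast}\neq\emptyset$, then $J$ has a continuous affine minorant, and
we denote by $\co J$ the supremum of all convex minorants of $J$. This is a
convex member of $F(X)$, bounded below on bounded sets. It has the same
continuous affine minorants as $J$, so $(\co J)^{\ast}=J^{\ast}$.

The proof of Theorem \ref{t1} relies only on the following textbook facts (see
\cite[Ths.\ 3.4, 3.15, 3.18]{Ru} and \cite[Th.\ 2.3.3]{Z}). The last one serves
only in the reflexive case.

\begin{itemize}
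\item[(A)] If $U$ and $C$ are disjoint nonempty convex subsets of a normed space
and $U$ is open, there are a continuous linear functional $\Lambda$ and
$\gamma\in\mathbb{R}$ with $\Lambda<\gamma$ on $U$ and $\Lambda\geq\gamma$ on $C$.

\item[(B)] A bounded sequence in $X$ has a weak$^{\ast}$ cluster point in
$X^{\ast\ast}$.

\item[(C)] A subset of $X$ on which every $x^{\ast}\in X^{\ast}$ is bounded is
bounded in norm.

\item[(D)] If $J\in F(X)$ is convex and lsc, then
$J(x)=\sup_{u^{\ast}\in X^{\ast}}(\langle x,u^{\ast}\rangle-J^{\ast}(u^{\ast}))$
for all $x\in X$.
\end{itemize}

\section{Strong adequacy and firm subdifferentiability}

\begin{definition}[{\cite[Def.\ 1]{VZ}}]
\label{def1}We call $J\in F(X)$ \emph{strongly adequate} when the set
$\dom\partial J^{\ast}$ is nonempty and open and, for each $x^{\ast}$ in this
set, $J-x^{\ast}$ has a strong minimum.
\end{definition}

To use this property, or to verify it, we need a supply of points of
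$\dom\partial J^{\ast}$. The first two lemmas provide them.

\begin{lemma}
\label{lem1}Let $J\in F(X)$ and $x^{\ast}\in X^{\ast}$. If $J-x^{\ast}$ is
bounded below and has a bounded minimizing sequence, then
$x^{\ast}\in\dom\partial J^{\ast}$. In particular,
$\dom MJ\subset\dom\partial J^{\ast}$.
\end{lemma}

Proof. Let $(x_{n})$ be such a sequence. For every $u^{\ast}\in X^{\ast}$,
\[
J^{\ast}(u^{\ast})\geq\big[\langle x_{n},x^{\ast}\rangle-J(x_{n})\big]
+\langle x_{n},u^{\ast}-x^{\ast}\rangle.
\]
The bracket tends to $J^{\ast}(x^{\ast})\in\mathbb{R}$, so the cluster point
given by (B) lies in $\partial J^{\ast}(x^{\ast})$. \hfill$\square$

\begin{lemma}
\label{lem2}Let $H\in F(X)$ be convex, let $B$ be an open ball such that
$\mu:=\inf_{B}H$ is finite, and let $x_{n}\in B$ satisfy
$H(x_{n})\rightarrow\mu$. Then, for some $x^{\ast}\in\dom\partial H^{\ast}$, the
sequence $(x_{n})$ is minimizing for $H-x^{\ast}$ over the whole of $X$.
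\end{lemma}

Proof. The open convex set $B\times(-\infty,\mu)$ does not meet
$\epi H:=\{(v,t)\in X\times\mathbb{R}\mid H(v)\leq t\}$. By (A) there are
$x^{\ast}\in X^{\ast}$ and $\beta,\gamma\in\mathbb{R}$ with
\[
\beta s-\langle u,x^{\ast}\rangle<\gamma\leq\beta t-\langle v,x^{\ast}\rangle
\quad\text{for }u\in B,\ s<\mu,\ (v,t)\in\epi H.
\]
Taking $u=v\in B\cap\dom H$ shows that $\beta>0$, and we rescale to $\beta=1$.
Then $H-x^{\ast}\geq\gamma$ on $X$ and $\mu-x^{\ast}\leq\gamma$ on $B$, so that
\[
\gamma\leq H(x_{n})-\langle x_{n},x^{\ast}\rangle\leq H(x_{n})-\mu+\gamma\rightarrow\gamma.
\]
Hence $(x_{n})$ is minimizing for $H-x^{\ast}$, and
$x^{\ast}\in\dom\partial H^{\ast}$ by Lemma \ref{lem1}. \hfill$\square$

\medskip

We turn to growth estimates. Let $\Gamma_{0}$ be the set of lsc convex functions
$\psi:[0,\infty)\rightarrow[0,\infty]$ that vanish at $0$ and nowhere else. By
convexity, such a function satisfies $\psi(t)\geq(t/s)\psi(s)>0$ for
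$t\geq s>0$. Therefore $\psi$ is nondecreasing, and
\begin{gather}
\psi(t_{n})\rightarrow0\ \Longrightarrow\ t_{n}\rightarrow0,\label{force}\\
\psi(t)\geq c\,(t-1)\quad\forall t\geq0,\qquad\text{where }c:=\min\{1,\psi(1)\}>0.
\label{lin}
\end{gather}

\begin{definition}[{\cite[Def.\ 4]{VZ}}]
\label{def2}We call $J\in F(X)$ \emph{essentially firmly subdifferentiable} when
it is convex and each pair $(x,x^{\ast})$ with $x^{\ast}\in\partial J(x)$ admits
a $\psi\in\Gamma_{0}$ for which
\begin{equation}
J(u)\geq J(x)+\langle u-x,x^{\ast}\rangle+\psi(\Vert u-x\Vert)\quad\forall u\in X.
\label{firm}
\end{equation}
\end{definition}

Inequality (\ref{firm}) can be obtained before $J$ is known to be convex:

\begin{lemma}
\label{lem3}Let $J\in F(X)$ and $x^{\ast}\in\inte(\dom J^{\ast})$. If
$J-x^{\ast}$ has a strong minimum at $x$, then $(\ref{firm})$ holds for some
$\psi\in\Gamma_{0}$.
\end{lemma}

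Proof. Replacing $J$ by $J(x+\cdot)-J(x)-x^{\ast}$, we may suppose that $x=0$,
$x^{\ast}=0$ and $J\geq J(0)=0$. Since
$\langle u,u^{\ast}\rangle\leq J^{\ast}(u^{\ast})+J(u)$, each $u^{\ast}$ near $0$
is bounded above, by the finite number $\max\{J^{\ast}(u^{\ast}),1\}$, on the set
\[
\Big\{\frac{u}{1+J(u)}\ \Big|\ u\in\dom J\Big\}.
\]
By scaling and change of sign, every $u^{\ast}\in X^{\ast}$ is bounded on this
set. So (C) gives $K>0$ with $\Vert u\Vert\leq K(1+J(u))$ for all $u$.

Let $\varepsilon>0$. As the minimum is strong, there is $\delta>0$ such that
$J(u)\geq\delta$ whenever $\Vert u\Vert>\varepsilon$. For these $u$ we get
$\Vert u\Vert\leq K_{\varepsilon}J(u)$, where $K_{\varepsilon}:=K(1+1/\delta)$.
Consequently $J(u)\geq\psi(\Vert u\Vert)$ for all $u\in X$, with
\[
\psi(t):=\sup_{\varepsilon>0}\frac{\max\{t-\varepsilon,0\}}{K_{\varepsilon}}.
\]
This supremum of continuous convex functions vanishes exactly at $0$, so
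$\psi\in\Gamma_{0}$. \hfill$\square$

\medskip

The next statement contains both halves of \cite[Th.\ 1]{VZ}.

\begin{theorem}
\label{t1}For a normed space $X$ and a lsc function $J\in F(X)$, the following
are equivalent:

\emph{(i)} $J$ is strongly adequate,

\emph{(ii)} $J$ is essentially firmly subdifferentiable and
$\dom\partial J^{\ast}\subset\dom MJ$.

\noindent If $X$ is a reflexive Banach space, the inclusion in \emph{(ii)} can
be omitted.
\end{theorem}

Proof. (i) $\Rightarrow$ (ii) The inclusion is part of Definition \ref{def1}.
Since $\dom\partial J^{\ast}$ is an open subset of $\dom J^{\ast}$, Lemma
\ref{lem3} applies at each of its points. If $x^{\ast}\in\partial J(x)$, then
$x^{\ast}$ is such a point by Lemma \ref{lem1} and $x$ is the minimizer of
$J-x^{\ast}$, so (\ref{firm}) holds for some $\psi\in\Gamma_{0}$.

It remains to prove that $J$ is convex, that is, $J\leq H:=\co J$. Fix
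$z\in\dom H$ and $r>0$. Let $B$ be the open ball of centre $z$ and radius $r$,
and choose $x_{n}\in B$ with $H(x_{n})\rightarrow\inf_{B}H\in\mathbb{R}$. Since
$H^{\ast}=J^{\ast}$, Lemma \ref{lem2} gives $x^{\ast}\in\dom\partial J^{\ast}$
such that
\begin{equation}
H(x_{n})-\langle x_{n},x^{\ast}\rangle\rightarrow-J^{\ast}(x^{\ast})
=J(x)-\langle x,x^{\ast}\rangle,\label{lim}
\end{equation}
where $x$ is the strong minimizer of $J-x^{\ast}$. Take $\psi$ as in
(\ref{firm}). The right-hand side of (\ref{firm}) is convex in $u$, so it is also
a minorant of $H$. With (\ref{lim}) this yields
\[
0\leq\psi(\Vert x_{n}-x\Vert)\leq H(x_{n})-J(x)-\langle x_{n}-x,x^{\ast}\rangle\rightarrow0.
\]
Hence $x_{n}\rightarrow x$ by (\ref{force}), and then
$H(x_{n})\rightarrow J(x)$ by (\ref{lim}). For every $r>0$ we have thus found a
point $x$ with
\[
\Vert x-z\Vert\leq r\quad\text{and}\quad J(x)=\inf\nolimits_{B}H\leq H(z).
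\]
As $J$ is lsc, $J(z)\leq H(z)$.

(ii) $\Rightarrow$ (i) By lower semicontinuity, $J$ has a finite infimum on a
small ball around a point of $\dom J$, so $\dom\partial J^{\ast}\neq\emptyset$ by
Lemma \ref{lem2}. Let $x^{\ast}\in\dom\partial J^{\ast}$. By (ii), (\ref{firm})
holds for some $x\in MJ(x^{\ast})$ and $\psi\in\Gamma_{0}$, and (\ref{force})
shows that $J-x^{\ast}$ has a strong minimum at $x$. Moreover, (\ref{lin}) and
(\ref{firm}) give
\[
(J-u^{\ast})(u)\geq(J-u^{\ast})(x)-c
+\big(c-\Vert u^{\ast}-x^{\ast}\Vert_{\ast}\big)\Vert u-x\Vert
\quad\forall u\in X,\ \forall u^{\ast}\in X^{\ast}.
\]
When $\Vert u^{\ast}-x^{\ast}\Vert_{\ast}<c$, the function $J-u^{\ast}$ is
therefore bounded below and has bounded sublevel sets, so
$u^{\ast}\in\dom\partial J^{\ast}$ by Lemma \ref{lem1}. Thus
$\dom\partial J^{\ast}$ is open.

Finally, let $X$ be reflexive and $J$ convex. If
$x^{\ast}\in\dom\partial J^{\ast}$, then $\partial J^{\ast}(x^{\ast})$ contains a
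point $x\in X$. For this $x$ the supremum in (D) is attained at $x^{\ast}$, which
says that $x\in MJ(x^{\ast})$. So the inclusion in (ii) is automatic.
\hfill$\square$

\begin{remark}
The inclusion in \emph{(ii)} cannot be omitted in general. On an incomplete inner
product space, $J:=\frac{1}{2}\Vert\cdot\Vert^{2}$ is essentially firmly
subdifferentiable with $\psi(t)=t^{2}/2$, and $\dom\partial J^{\ast}=X^{\ast}$.
Yet $J-x^{\ast}$ has no minimizer when $x^{\ast}$ is represented by a vector of
the completion that lies outside $X$.
\end{remark}

\section{Functions with a Fr\'{e}chet differentiable conjugate}

In \cite{VZ} the convexity of a lsc function with a smooth conjugate is an input
to the main theorem. Here it comes out as a consequence, in the sharper form
given in the first part of \cite[Cor.\ 2]{VZ}. The link is a classical estimate of
\v{S}mulian type (see \cite{AR}), which we reproduce.

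\begin{corollary}
Let $X$ be a Banach space and let $J\in F(X)$ be lsc. If
$\dom\partial J^{\ast}\neq\emptyset$ and $J^{\ast}$ is Fr\'{e}chet differentiable
at every point of this set, then $J$ is essentially firmly subdifferentiable, and
in particular convex.
\end{corollary}

Proof. Let $x^{\ast}\in\dom\partial J^{\ast}$ and
$x^{\ast\ast}:=\nabla J^{\ast}(x^{\ast})$. The convex function $J^{\ast}$ is
bounded on an open ball around $x^{\ast}$, hence continuous and subdifferentiable
there. So $\dom\partial J^{\ast}$ is open. Let $(x_{n})$ be a minimizing sequence
of $J-x^{\ast}$, so that
$\varepsilon_{n}:=J(x_{n})-\langle x_{n},x^{\ast}\rangle+J^{\ast}(x^{\ast})\rightarrow0$.
By the definition of $J^{\ast}$,
\[
\langle u^{\ast},x_{n}-x^{\ast\ast}\rangle
\leq\varepsilon_{n}+J^{\ast}(x^{\ast}+u^{\ast})-J^{\ast}(x^{\ast})
-\langle u^{\ast},x^{\ast\ast}\rangle
=\varepsilon_{n}+o(\Vert u^{\ast}\Vert_{\ast}),
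\]
where the last term does not depend on $n$. Taking the supremum over
$\Vert u^{\ast}\Vert_{\ast}\leq t$ gives
$\limsup_{n}\Vert x_{n}-x^{\ast\ast}\Vert\leq o(t)/t$, and letting
$t\downarrow0$ shows that $x_{n}\rightarrow x^{\ast\ast}$. This limit lies in $X$
by completeness and minimizes $J-x^{\ast}$ by lower semicontinuity. Thus $J$ is
strongly adequate, and Theorem \ref{t1} applies. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{A}E. Asplund, \emph{Fr\'{e}chet differentiability of convex functions},
Acta Math. 121 (1968), 31--47.

\bibitem{AR}E. Asplund, R.T. Rockafellar, \emph{Gradients of convex functions},
Trans. Amer. Math. Soc. 139 (1969), 443--467.

\bibitem{BV}J.M. Borwein, J.D. Vanderwerff, \emph{Convex Functions:
Constructions, Characterizations and Counterexamples}, Cambridge University
Press, Cambridge, 2010.

\bibitem{BR}A. Br{\o}ndsted, R.T. Rockafellar, \emph{On the subdifferentiability
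of convex functions}, Proc. Amer. Math. Soc. 16 (1965), 605--611.

\bibitem{L}M. Lassonde, \emph{Asplund spaces, Stegall variational principle and
the RNP}, Set-Valued Var. Anal. 17 (2009), 183--193.

\bibitem{Ru}W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, New York,
1991.

\bibitem{RS}T. Ruf, B. Schmidt, \emph{Unique minimizers and the representation of
convex envelopes in locally convex vector spaces}, arXiv:2108.05619 (2021).

\bibitem{So}V. Soloviov, \emph{Duality for nonconvex optimization and its
applications}, Anal. Math. 19 (1993), 297--315.

\bibitem{St}T. Str\"{o}mberg, \emph{Duality between Fr\'{e}chet differentiability
and strong convexity}, Positivity 15 (2011), 527--536.

\bibitem{VH}M. Volle, J.-B. Hiriart-Urruty, \emph{A characterization of
essentially strictly convex functions on reflexive Banach spaces}, Nonlinear
Anal. 75 (2012), 1617--1622.

\bibitem{VHZ}M. Volle, J.-B. Hiriart-Urruty, C. Z\u{a}linescu, \emph{When some
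variational properties force convexity}, ESAIM Control Optim. Calc. Var. 19
(2013), 701--709.

\bibitem{VZ}M. Volle, C. Z\u{a}linescu, \emph{Strongly adequate functions on
Banach spaces}, arXiv:1203.1145 (2012).

\bibitem{Z}C. Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces},
World Scientific, River Edge, N.J., 2002.

\end{thebibliography}

\end{document}
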